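# Locally Minimizing Sequences and Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimization problem that has no solution can be extended either by relaxation or, following Polak and Wardi, by passing to a space of sequences. This paper asks whether the two extensions have the same local solutions. We answer the question for costs $\int W(\nabla u)\,dx+g(u)$ on scalar functions with the $H^1$ norm, where $W$ has quadratic growth and a matching Lipschitz bound, and $g$ is weakly continuous. We characterize the Young measures generated by locally minimizing sequences. We also give a necessary and sufficient condition on $W$ for the weak limits of these sequences to be relaxed local minimizers for every $g$. The condition always holds in one variable. For radial $W$ in two or more variables, it fails exactly when the profile of the convex envelope has an affine piece of positive slope.

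## 1. Introduction

When a structure is to be built from two materials, the design can often be improved indefinitely by arranging them in finer and finer layers. In the simplest such problems [2], eliminating the design variable leaves

$$P:\ \inf\Big\{f(u)=\int_\Omega W(\nabla u)\,dx+g(u)\ \Big|\ u\in X\Big\},\tag{1.1}$$

where $X$ is an affine subspace of $H^1(\Omega)$, $W$ is not convex, and $g$ collects the lower order terms. Minimizing sequences may oscillate and have no accumulation points in norm.

The classical remedy is to replace $W$ by its convex envelope, or gradients by Young measures [3,4,5]. Polak and Wardi [1] proposed an alternative to extensions of this kind. They take bounded sequences as the unknowns, measure distances between them in the original norm, and define *locally minimizing sequences*. The two approaches give the same global infimum. But a descent algorithm looks for local solutions, and so it is natural to ask whether the two approaches have the same local solutions and, if not, what the locally minimizing sequences look like from the relaxed side.

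We have not found these questions treated in the literature. Necessary conditions for minimizing sequences have been developed further, for instance in [6]. Kohn and Sternberg [7] pass from isolated local minimizers of a variational limit to those of the approximating problems, and the reverse passage is known to fail for general variational limits [8]. Individual controls that are minimizers but not relaxed minimizers are studied in [9]. Ball and James [10] study metastability in $L^1$ neighbourhoods of a deformation, where oscillations can be changed freely and the obstruction is the incompatibility of matrices. The closest idea to ours comes from mechanics: Kochmann and Hackl [11] assign to the rotation of a laminate a dissipation that does not vanish with the angle. Below, the same effect is produced by the $H^1$ norm.

Our results concern scalar $u$, under Assumption 2.1. We show that the Young measures of locally minimizing sequences are exactly the local minimizers for certain neighbourhoods, defined by the convex order, which depend on neither $W$ nor $g$ (Proposition 3.5). We then determine all $W$ for which the two approaches agree for every $g$ (Proposition 4.1). The main requirement is that the flat pieces of the convex envelope do not turn.

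Two examples complete the picture. In a two-material problem, the relaxed solution and the sequences that realize it lose local minimality at different loads, whose ratio can be arbitrarily large. In a three-well problem, two sequences have the same Young measure and only one is locally minimizing.

## 2. Sequences and the Relaxed Problem

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Let $X\neq\emptyset$ consist of the real functions in $H^1(\Omega)$ with a prescribed trace on a closed, possibly empty, set $\Gamma_0\subset\partial\Omega$. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the $H^1$ and $L^2$ norms, and $\rightharpoonup$ for weak convergence.

**Assumption 2.1:** The function $g:H^1(\Omega)\to\mathbb R$ is sequentially weakly continuous, and for some $L>0$
$$W(\xi)\ge |\xi|^2/L-L,\qquad |W(\xi)-W(\eta)|\le L(1+|\xi|+|\eta|)|\xi-\eta|.\qquad\square$$

**Definition 2.1:** A bounded sequence $\{u_i\}$ in $X$ is *locally minimizing* if, for some radius $\rho>0$,
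$$f(u_i)-\inf\{f(v)\mid v\in X,\ \|v-u_i\|\le\rho\}\to0.\qquad\square\tag{2.1}$$

Up to a change of radius, this is Definition 2.3 of [1], which compares upper limits of the cost along every subsequence. The eventually feasible sequences allowed there can be projected onto $X$, since $f$ is uniformly continuous on bounded sets.

Let $U=W^{**}$ be the convex envelope of $W$, and put
$$F(v)=\int_\Omega W(\nabla v),\qquad \bar F(v)=\int_\Omega U(\nabla v),\qquad \bar f=\bar F+g.$$
Local minimizers of $\bar f$ are taken on $X$, in the norm $\|\cdot\|$. We call $\{u_i\}\subset X$ a *recovery sequence* for $u$ if $u_i\rightharpoonup u$ and $F(u_i)\to\bar F(u)$.

We shall use four groups of standard facts.

**(F1)** (Relaxation [3, Ch. X].) Let $H$ be continuous, with $|\xi|^2/L'-L'\le H(\xi)\le L'(1+|\xi|^2)$. Then $\int H^{**}(\nabla v)$ is weakly lower semicontinuous. For each $v\in X$ there are $v_j\in X$ with $v_j\rightharpoonup v$ and $\int H(\nabla v_j)\to\int H^{**}(\nabla v)$.

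**(F2)** (Young measures [4, Ch. 6].) A bounded sequence in $L^2$ has a subsequence $\{z_i\}$ that generates a Young measure $\pi$, whose mean is the weak limit. For a Carathéodory function $H$, we have $\int H(x,z_i)\to\iint H\,d\pi_x\,dx$ whenever $\{H(x,z_i)\}$ is equi-integrable. If $H$ is bounded below, the lower limit is always at least the right side, and convergence to a finite right side implies equi-integrability.

**(F3)** (The scalar case of [5].) A probability measure on a Euclidean space, with mean zero and finite second moment, is a limit of distributions of gradients of periodic Lipschitz functions. The limit is taken in the quadratic Wasserstein distance $d_2$.

**(F4)** (Faces of convex sets [12, §§17–18].) Let $\Phi(\xi)\subset\mathbb R^n$ be the projection of the smallest face of the epigraph of $U$ that contains $(\xi,U(\xi))$. Put
$$V(\xi)=\operatorname{span}(\Phi(\xi)-\xi),\qquad C(\xi)=\{\eta\in\Phi(\xi)\mid W(\eta)=U(\eta)\}.$$
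Then $U$ is affine on the compact set $\Phi(\xi)=\operatorname{co}C(\xi)$, whose diameter is $O(1+|\xi|)$. The point $\xi$ is in the relative interior of $\Phi(\xi)$, and $\Phi$ is constant on that relative interior. Also, $e\in V(\xi)$ if and only if $t\mapsto U(\xi+te)$ is affine near $0$. A probability measure $\nu$ of mean zero satisfies
$$\int W(\xi+a)\,d\nu(a)\ge U(\xi),$$
with equality if and only if it is carried by $C(\xi)-\xi$.

Let $M(\xi)$ be the set of measures giving equality, and let
$$\omega(\xi)=\min\Big\{\int|a|^2d\nu\ \Big|\ \nu\in M(\xi)\Big\}.\tag{2.2}$$
The map $M$ has nonempty compact values, a closed graph and locally bounded supports. Hence a minimizer $\hat\nu[\xi]$ in (2.2) can be selected as a Borel function of $\xi$.

We begin with two tools. The second is a form of the usual chattering construction.

**Proposition 2.1:** Let $Q\subset\Omega$ be open and $e\in\mathbb R^n$. Suppose that $s_j\to0$ weak* in $L^\infty(Q)$ and $\partial_es_j=0$ in $Q$. Then, for every $\phi\in L^\infty(Q)$,
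$$\sup_{\|v\|\le1}\Big|\int_Q\phi\, s_j\,\partial_ev\Big|\to0.$$

**Proof:** For $\phi\in C_c^\infty(Q)$ the integral equals $-\int s_jv\,\partial_e\phi$, and the unit ball of $H^1$ is precompact in $L^2$. A general $\phi$ can be approximated in $L^2$. □

**Proposition 2.2:** Let $v,w\in X$ and $0<\lambda<1$. There are $y_j\in X$ such that $y_j\rightharpoonup(1-\lambda)v+\lambda w$, $\limsup\|y_j-v\|^2\le\lambda\|w-v\|^2$, and
$$\int H(\nabla y_j)\to(1-\lambda)\int H(\nabla v)+\lambda\int H(\nabla w)$$
for every continuous $H$ of at most quadratic growth.

**Proof:** Let $\chi$ be the 1-periodic indicator of $[0,\lambda)$. Put $h=w-v$ and $y_j=v+\int_0^{h}\chi(jt)\,dt$. Then $|y_j-v-\lambda h|\le1/j$ and $\nabla y_j=\nabla v+\chi(jh)\nabla h$.

Recall that $\nabla h=0$ a.e. on the preimage under $h$ of any null set. So if $\phi\in L^1$ vanishes where $\nabla h=0$, the image of $\phi\,dx$ under $h$ is absolutely continuous, and $\int\chi(jh)\phi\to\lambda\int\phi$. Apply this to $\phi=|\nabla h|^2$ and $\phi=H(\nabla w)-H(\nabla v)$. □

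**Definition 2.2:** A *pair* $(u,\nu)$ consists of $u\in X$ and a measurable family of probability measures $\nu_x$ on $\mathbb R^n$, of mean zero, with $\sigma(\nu)=\iint|a|^2d\nu_x\,dx<\infty$. Its cost is
$$I(u,\nu)=\iint W(\nabla u+a)\,d\nu_x(a)\,dx+g(u).$$
The pair is *efficient* if $\nu_x\in M(\nabla u(x))$ a.e. A sequence in $X$ *generates* the pair if $u_i\rightharpoonup u$, $\{|\nabla u_i|^2\}$ is equi-integrable, and $\nabla u_i-\nabla u$ generates $\nu$. □

Along a generating sequence, $f(u_i)\to I(u,\nu)$.

**Proposition 2.3:**

a) Every recovery sequence for a local minimizer of $\bar f$ is locally minimizing.

b) A locally minimizing sequence with weak limit $u$ is a recovery sequence for $u$.

c) Every recovery sequence has a subsequence that generates an efficient pair.

**Proof:** a) Let $u$ minimize $\bar f$ within distance $\rho$. If $\|v_i-u_i\|\le\rho$, every weak accumulation point of $\{v_i\}$ is within $\rho$ of $u$. Hence $\liminf f(v_i)\ge\bar f(u)=\lim f(u_i)$.

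b) Take any subsequence with $F(u_i)\to\ell$, so that $\ell\ge\bar F(u)$. Let $\{w_i\}$ be a recovery sequence for $u$. For small $\lambda>0$, Proposition 2.2 gives $y_i\rightharpoonup u$ with $\|y_i-u_i\|\le\rho$ and $F(y_i)\to(1-\lambda)\ell+\lambda\bar F(u)$. By (2.1), $\ell\le\bar F(u)$.

c) Let $\nabla u_i-\nabla u$ generate $\nu$ along a subsequence. Then
$$\bar F(u)=\lim F(u_i)\ge\iint W(\nabla u+a)\,d\nu_x\,dx\ge\bar F(u).$$
Equality gives efficiency and, by (F2) and coercivity, equi-integrability. □

Thus every relaxed local minimizer is represented in the sequence space. It remains to see what else is.

## 3. The Young Measures of Locally Minimizing Sequences

Write $\nu\preceq\mu$ for the convex order: $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all convex $\varphi:\mathbb R^n\to\mathbb R$. Let $D_t\nu$ be the image of $\nu$ under $a\mapsto ta$. Let $\mathcal B$ be the set of measurable $\beta:\Omega\to[0,1]$, with the $L^1$ distance.

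**Definition 3.1:** A pair $(u,\nu)$ is *stable* if there is a $\delta>0$ such that $I(v,\mu)\ge I(u,\nu)$ for every pair $(v,\mu)$ and every $\beta\in\mathcal B$ satisfying
$$\|v-u\|\le\delta,\quad\sigma(\mu)\le\sigma(\nu)+\delta,\quad\int_\Omega(1-\beta)\le\delta,\quad D_{\beta(x)}\nu_x\preceq\mu_x\ \text{ a.e.}\qquad\square\tag{3.1}$$

Where $\beta>0$, the last requirement forces the span of $\operatorname{supp}\mu_x$ to contain that of $\operatorname{supp}\nu_x$. Outside a small set, therefore, an oscillation may be weakened or have others superposed on it, but it may not be turned.

**Proposition 3.1:** If a locally minimizing sequence generates $(u,\nu)$, then $(u,\nu)$ is stable.

**Proof:** Let $(v,\mu)$ and $\beta$ satisfy (3.1), and put $s(x)=\int|a|^2d\nu_x$. Choose $\beta_i\in C_c^\infty(\Omega;[0,1])$ converging to $\beta$ a.e., so slowly that $\|\nabla\beta_i\|_\infty\|u_i-u\|_2\to0$. Put $y_i=v+\beta_i(u_i-u)$. By equi-integrability, $\nabla y_i-\nabla v-\beta(\nabla u_i-\nabla u)\to0$ in $L^2$. Hence $\{y_i\}$ generates $(v,D_\beta\nu)$, and
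$$\|y_i-u_i\|^2\to\|v-u\|^2+\int(1-\beta)^2s.\tag{3.2}$$

Next we superpose finer oscillations on $y_i$. Put
$$p=\iint W(\nabla v+a)\,d\mu_x\,dx,\qquad q=\|\nabla v\|_2^2+\sigma(\mu).$$
Let $A_i$ be the set of $(p',q')\in\mathbb R^2$ for which some sequence $z_j\rightharpoonup y_i$ in $X$ has $\limsup F(z_j)\le p'$ and $\limsup\|\nabla z_j\|_2^2\le q'$. This set is convex by Proposition 2.2, and $A_i+\mathbb R_+^2=A_i$.

We claim that $\operatorname{dist}((p,q),A_i)\to0$. Otherwise, along a subsequence, there are $\varepsilon>0$ and unit vectors $\ell_i\in\mathbb R_+^2$ such that
$$\ell_i\cdot(p,q)+\varepsilon\le\ell_i\cdot c\quad\text{for all }c\in A_i.\tag{3.3}$$
We may assume that $\ell_i\to\ell=(\ell',\ell'')$. Applying (F1) to $H=\ell'W+\ell''|\cdot|^2$ gives $c_i\in A_i$ with $\ell\cdot c_i=\int H^{**}(\nabla y_i)$. The $c_i$ so obtained are bounded, because $H$ is coercive. By (3.1),
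$$\ell\cdot c_i\to\iint H^{**}(\nabla v+\beta a)\,d\nu_x\,dx\le\iint H^{**}(\nabla v+a)\,d\mu_x\,dx\le\ell\cdot(p,q).$$
This contradicts (3.3).

By the claim, we can choose $z_i\in X$ such that $\limsup F(z_i)\le p$, $\limsup\|\nabla z_i\|_2^2\le q$, $\|z_i-y_i\|_2\to0$ and $\int\nabla y_i\cdot\nabla(z_i-y_i)\to0$. Then $z_i\rightharpoonup v$, $\limsup f(z_i)\le I(v,\mu)$, and
$$\limsup\|z_i-y_i\|^2\le\sigma(\mu)-\int\beta^2s\le\delta+\int(1-\beta^2)s.\tag{3.4}$$
Since $s\in L^1$, the right sides of (3.2) and (3.4) tend to zero with $\delta$, uniformly under (3.1). So for small $\delta$ we have $\|z_i-u_i\|\le\rho$ for large $i$, and (2.1) gives $I(v,\mu)\ge I(u,\nu)$. □

The converse depends on the geometry of the sequence. Let $S(x)=\operatorname{span}\operatorname{supp}\nu_x$.

**Definition 3.2:** Let $\{u_i\}$ generate $(u,\nu)$. Consider any subsequence, and any $v_i\rightharpoonup v$ in $H^1$, such that $(\nabla u_i-\nabla u,\nabla v_i-\nabla v)$ generates a Young measure $\pi$ on points $(a,b)$. We call $\{u_i\}$ *aligned* if in every such case, for a.e. $x$, the conditional mean $E[b\mid a]$ under $\pi_x$ takes its values in $S(x)$. □

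**Proposition 3.2:** Let $a$ be a bounded random vector of mean zero, let $S$ be the span of its support, and let $0<t<1$. There is an $\varepsilon>0$, depending only on $t$ and the law of $a$, with the following property. If $b$ is $S$-valued, $Eb=0$ and $E|b-a|\le\varepsilon$, then $E\varphi(ta)\le E\varphi(b)$ for every convex $\varphi:S\to\mathbb R$.

**Proof:** We may assume that $S\ne\{0\}$. The compact set $Z=t\operatorname{co}\operatorname{supp}a$ contains $0$ and lies in the interior, relative to $S$, of $\operatorname{co}\operatorname{supp}a$. Therefore
$$c=\min\{E(e\cdot(a-z))_+\mid z\in Z,\ e\in S,\ |e|=1\}>0.$$
After subtracting an affine function, we have $\varphi\ge0=\varphi(0)$. Let $\psi$ be the supremum of the affine functions that support $\varphi$ at points of $Z$, and let $N$ be the supremum of the norms of their slopes. Then $0\le\psi\le\varphi$, $\psi=\varphi$ on $Z$, and $\psi$ is $N$-Lipschitz.

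If $\zeta$ is such a slope at $z$, then $\psi(a)\ge(\zeta\cdot(a-z))_+$. Hence $cN\le E\psi(a)$. With $\varepsilon=(1-t)c$ we obtain
$$E\varphi(b)\ge E\psi(a)-N\varepsilon\ge tE\psi(a)\ge E\psi(ta)=E\varphi(ta).\qquad\square$$

**Proposition 3.3:** An aligned sequence that generates a stable pair is locally minimizing.

**Proof:** First we note that a stable pair $(u,\nu)$ is efficient. Indeed, $\mu_x=(1-\lambda)\nu_x+\lambda\hat\nu[\nabla u(x)]$ satisfies $D_{1-\lambda}\nu_x\preceq\mu_x$. For small $\lambda$, stability then gives $I(u,\nu)\le\bar f(u)$. In particular, $\nu_x$ has compact support a.e.

Suppose that $\{u_i\}$ is not locally minimizing. For each $k$ there are a subsequence and points $v_i\in X$ with $\|v_i-u_i\|\le2^{-k}$ and $\lim f(v_i)<I(u,\nu)$. Refining the subsequence, we obtain a weak limit $v^k$ and a measure $\pi^k$ as in Definition 3.2, with marginals $\nu$ and $\mu^k$. By (F2),
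$$I(v^k,\mu^k)<I(u,\nu),\qquad\|v^k-u\|^2+\iint|a-b|^2d\pi_x^k\,dx\le4^{-k}.\tag{3.5}$$
It follows that $\sigma(\mu^k)\to\sigma(\nu)$, and that $\int|a-b|\,d\pi_x^k\to0$ for a.e. $x$.

Let $\beta^k(x)$ be the largest $t\in[0,1]$ such that $D_t\nu_x\preceq\mu_x^k$. It is measurable, because the order can be tested on finite maxima of affine functions with rational coefficients. Fix $x$ outside a null set, and fix $t<1$. For large $k$, Proposition 3.2 applies to $E[b\mid a]$, and Jensen's inequality then gives $D_t\nu_x\preceq\mu_x^k$. Thus $\beta^k\to1$ a.e., and (3.5) contradicts stability. □

**Proposition 3.4:**

a) Every pair is generated by an aligned sequence.

b) Suppose that, for a.e. $x$, the support of $\nu_x$ is affinely independent or spans $\mathbb R^n$. Then every sequence generating $(u,\nu)$ is aligned.

**Proof:** a) Let $\Pi(x)$ be the orthogonal projection onto $S(x)^\perp=\ker\int a\otimes a\,d\nu_x$. Approximate the measurable map $x\mapsto(\nu_x,\Pi(x))$ by step functions, and apply (F3) in the subspace that carries each value. For each $i$ this gives finitely many disjoint open cubes $Q\subset\Omega$, orthogonal projections $\Pi_Q$, and periodic Lipschitz functions $h_Q$, constant along the range of $\Pi_Q$, such that
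$$\int_\Omega\big(d_2(\nu_x^i,\nu_x)^2+|\Pi^i(x)-\Pi(x)|^2\big)\,dx\to0.\tag{3.6}$$
Here, on $Q$, $\nu_x^i$ is the distribution of $\nabla h_Q$ and $\Pi^i=\Pi_Q$. Outside the cubes, $\nu^i_x=\delta_0$ and $\Pi^i=0$.

Put $G_i(x)=\nabla h_Q(Nx)$ on $Q$ and $G_i=0$ elsewhere. For continuous $\psi$, put $r_i=\psi(G_i)-\int\psi\,d\nu_x^i$. For fixed $i$ and bounded $\phi$, periodicity and Proposition 2.1 show that
$$\Big|\int\phi\, r_i\Big|+\sup_{\|w\|\le1}\Big|\int\phi\, r_i\,\Pi^i\nabla w\Big|\tag{3.7}$$
tends to zero as $N\to\infty$.

Enumerate the couples $(\phi,\psi)$ in which $\phi$ is the indicator of a rational box, and $\psi$ is either $|a|^2$ or one of a countable family of Lipschitz functions dense in $C_0(\mathbb R^n)$. Set
$$u_i=u+N^{-1}\sum_Q\chi_Q(x)\,h_Q(Nx),\qquad\chi_Q\in C_c^\infty(Q;[0,1]).$$
Choose first the cutoffs $\chi_Q$ and then $N$, so that $\|u_i-u\|_2+\|\nabla u_i-\nabla u-G_i\|_2\le1/i$ and (3.7) is at most $1/i$ for the first $i$ couples.

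By (3.6) and the first term of (3.7), $G_i$ generates $\nu$ and $\|G_i\|_2^2\to\sigma(\nu)$. So $\{u_i\}$ generates $(u,\nu)$, by (F2). If $v_i$ and $\pi$ are as in Definition 3.2, the second term of (3.7), applied to $v_i-v$, gives
$$\int\phi(x)\int\Big(\psi(a)-\int\psi\,d\nu_x\Big)\Pi(x)b\,d\pi_x\,dx=0$$
for all the couples with bounded $\psi$. Since $b$ has mean zero, $\Pi(x)E[b\mid a]=0$.

b) We use the div–curl argument of Murat and Tartar [13]. Put $h_i=u_i-u$ and $w_i=v_i-v$. For $\phi\in C_c^\infty(\Omega)$,
$$\int\phi\,(\partial_ph_i\,\partial_qw_i-\partial_qh_i\,\partial_pw_i)=-\int h_i(\partial_p\phi\,\partial_qw_i-\partial_q\phi\,\partial_pw_i)\to0.$$
The integrands on the left are equi-integrable, because $\{|\nabla h_i|^2\}$ is. Hence $\int a\otimes b\,d\pi_x$ is symmetric a.e.

There is nothing to prove where $S(x)=\mathbb R^n$. Elsewhere, write $\nu_x=\sum\theta_j\delta_{a_j}$ with $\theta_j>0$, and put $b_j=E[b\mid a=a_j]$. For $e\perp S(x)$, symmetry and $Eb=0$ give
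$$\sum\theta_j(b_j\cdot e)\,a_j=0,\qquad\sum\theta_j(b_j\cdot e)=0.$$
By affine independence, every $b_j\cdot e$ is zero. □

Propositions 3.1, 3.3 and 3.4 together give our first main result.

**Proposition 3.5:** Under Assumption 2.1, a pair is generated by some locally minimizing sequence if and only if it is stable. If it is stable and, for a.e. $x$, the support of $\nu_x$ is affinely independent or spans $\mathbb R^n$, then every sequence that generates it is locally minimizing. □

The criterion becomes simpler under the following condition.

**Condition A:** $\omega(\eta)\to0$ as $\eta\to\xi$, for every $\xi$ with $W(\xi)=U(\xi)$.

For an efficient pair $(u,\nu)$, define on $X\times\mathcal B$
$$J(v,\beta)=\iint U(\nabla v+\beta a)\,d\nu_x(a)\,dx+g(v).\tag{3.8}$$
Note that $J(v,0)=\bar f(v)$ and $J(u,\beta)=\bar f(u)=I(u,\nu)$.

**Proposition 3.6:** Under Condition A, an efficient pair $(u,\nu)$ is stable if and only if $(u,1)$ is a local minimizer of $J$.

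**Proof:** If $D_\beta\nu\preceq\mu$, then $I(v,\mu)\ge J(v,\beta)$. This proves the "if" part.

Conversely, let $(v^k,\beta^k)\to(u,1)$ with $J(v^k,\beta^k)<\bar f(u)$. We may assume that $\beta^k$ and $\nabla v^k$ converge a.e., with a common bound in $L^2$. Let $\mu_x^k$ be the law of $\beta^ka+c$, where $a$ has law $\nu_x$ and, given $a$, $c$ has law $\hat\nu[\nabla v^k+\beta^ka]$. Then $D_{\beta^k}\nu\preceq\mu^k$, $I(v^k,\mu^k)=J(v^k,\beta^k)$, and
$$\sigma(\mu^k)\le\sigma(\nu)+\iint\omega(\nabla v^k+\beta^ka)\,d\nu_x\,dx.$$
The last integral tends to zero by Condition A and dominated convergence. So the pair is not stable. □

**Proposition 3.7:** Suppose that every $C(\xi)$ is affinely independent. Given $u\in X$, form $J$ with $\nu_x=\hat\nu[\nabla u(x)]$. A sequence $u_i\rightharpoonup u$ in $X$ is locally minimizing if and only if it is a recovery sequence and $(u,1)$ is a local minimizer of $J$.

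**Proof:** Each $M(\xi)$ is a singleton. Hence $\omega$ is continuous, and it vanishes where $W=U$, so Condition A holds. By Proposition 2.3 c), applied to all subsequences, every recovery sequence for $u$ generates $(u,\nu)$. Now use Propositions 2.3 b), 3.5 and 3.6. □

## 4. Agreement with the Relaxed Problem

We now determine when the sequence space has no local solutions beyond those of Proposition 2.3 a). The next condition says that a direction in which $U$ is flat remains flat at nearby points.

**Condition B:** For every $e\in\mathbb R^n$, the set $\{\xi\mid e\in V(\xi)\}$ is open.

Let $m(v)=|\Omega|^{-1}\int_\Omega\nabla v$.

**Proposition 4.1:** Fix $\Omega$, and let $W$ satisfy Assumption 2.1. The following are equivalent.

(i) For every $X$ and every $g$ as in Section 2, the weak accumulation points of the locally minimizing sequences are exactly the local minimizers of $\bar f$.

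(ii) The same holds for $X=H^1(\Omega)$ and every $g$ of the form $g(v)=-|\Omega|\,U(m(v))-\gamma(m(v))$ with $\gamma\in C_c^\infty(\mathbb R^n)$.

(iii) $W$ satisfies Conditions A and B.

**Proof:** Clearly (i) implies (ii).

*(iii) implies (i).* By (F1) and Proposition 2.3, it is enough to take a locally minimizing sequence generating an efficient pair $(u,\nu)$, and to show that $u$ is a local minimizer of $\bar f$. Suppose instead that $v^k\to u$ and $\bar f(v^k)<\bar f(u)$. We may assume that $\nabla v^k\to\nabla u$ a.e.

Fix $t\in(0,1)$ and a point $x$ outside a null set. Write $\xi=\nabla u(x)$ and $\xi^k=\nabla v^k(x)$. The compact convex set $Z=\xi+t(\Phi(\xi)-\xi)$ lies in the relative interior of $\Phi(\xi)$, and hence in
$$O=\{\eta\mid V(\xi)\subset V(\eta)\}.$$
By Condition B, applied to a basis of $V(\xi)$, the set $O$ is open. So it contains $Z+\xi^k-\xi$ for large $k$. Then $U$ is locally affine along every segment of this translate, and is therefore affine on it. Consequently
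$$\int U(\xi^k+ta)\,d\nu_x=U(\xi^k).$$

Let $\Omega_k$ be the set of $x$ at which this equality holds. We have shown that $|\Omega\setminus\Omega_k|\to0$, and
$$J(v^k,t\mathbf 1_{\Omega_k})=\bar f(v^k)<J(u,1).$$
Since $t<1$ was arbitrary, this contradicts Propositions 3.1 and 3.6.

*(ii) implies (iii).* Put $\Delta(v)=F(v)-|\Omega|\,U(m(v))\ge0$, and suppose that (iii) fails. We shall find $\xi_k\to\xi$ with $\xi_k\ne\xi$, a recovery sequence $\{u_i\}$ for $u(x)=\xi\cdot x$, and a $\rho>0$, such that for no $k$ is there a subsequence with points $v_i$ satisfying
$$\|v_i-u_i\|\le\rho,\qquad m(v_i)\to\xi_k,\qquad\Delta(v_i)\to0.\tag{4.1}$$
If (4.1) holds, the distributions of $\nabla v_i-\xi_k$ over $\Omega$ converge along a further subsequence to a measure $\mu$. It has mean zero and $\int W(\xi_k+a)\,d\mu\le U(\xi_k)$, so $\mu\in M(\xi_k)$.

Suppose that Condition A fails. Take $\xi_k\to\xi$ with $W(\xi)=U(\xi)$ and $\omega(\xi_k)\ge\varepsilon>0$, and let $u_i=u$. Then (4.1) implies $\rho^2\ge|\Omega|\int|a|^2d\mu\ge|\Omega|\varepsilon$, which is false for small $\rho$.

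Suppose that Condition B fails. Take $\xi_k\to\xi$ and $e\in V(\xi)$ with $e\notin V(\xi_k)$, scaled so that $\xi\pm e\in\Phi(\xi)$. Let $h$ be a periodic sawtooth with slopes $\pm1$, and put
$$y_i=u+h(i\,e\cdot x)/i,\qquad s_i=h'(i\,e\cdot x).$$
Then $\bar F(y_i)\to\bar F(u)$. By (F1), we can choose $u_i$ so that $\|u_i-y_i\|_2$, $F(u_i)-\bar F(y_i)$ and $\int s_i\nabla(u_i-y_i)$ all tend to zero. This is a recovery sequence for $u$, and $|\Omega|^{-1}\int s_i\nabla u_i\to e$.

Given (4.1), let $q$ be an accumulation point of $|\Omega|^{-1}\int s_i\nabla v_i$ along the subsequence defining $\mu$. Then $|q-e|\le\rho|\Omega|^{-1/2}$. By Proposition 2.1, $q$ is orthogonal to $e^\perp$, so $q\in\mathbb Re$. Since $\mu$ is carried by $V(\xi_k)$, the component of $\nabla v_i-\xi_k$ orthogonal to $V(\xi_k)$ tends to zero in $L^1$, so $q\in V(\xi_k)$. Thus $q=0$, which is impossible when $\rho<|e|\,|\Omega|^{1/2}$.

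In either case there are $\varepsilon_k>0$ and $i_k$ such that
$$i\ge i_k,\quad\|v-u_i\|\le\rho,\quad|m(v)-\xi_k|\le\varepsilon_k\quad\Longrightarrow\quad\Delta(v)\ge\varepsilon_k.$$
We may assume that the balls $B_k=B(\xi_k,\varepsilon_k)$ are disjoint and omit $\xi$. Choose $\gamma_k\in C_c^\infty(B_k)$ with $0\le\gamma_k\le\varepsilon_k$, $\gamma_k(\xi_k)>0$ and $\|\gamma_k\|_{C^k}\le2^{-k}$. Let $\gamma=\sum\gamma_k$, so that $f=\Delta-\gamma\circ m$.

We have $f(u_i)\to0$. Once $i\ge\max(i_1,\dots,i_k)$, we also have $f\ge-2^{-k}$ within distance $\rho$ of $u_i$. Hence $\{u_i\}$ is locally minimizing. But $\bar f(\xi_k\cdot x)=-\gamma(\xi_k)<0=\bar f(u)$, so (ii) fails. □

**Proposition 4.2:** Let $W$ satisfy Assumption 2.1.

a) If $n=1$, property (i) holds.

b) If $n\ge2$ and $W$ is radial, write $U(\xi)=U_0(|\xi|)$. Property (i) fails if and only if $U_0$ is affine with positive slope on some interval.

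**Proof:** Let $W(\xi)=U(\xi)$. If $V(\xi)=\{0\}$, then $M(\xi)=\{\delta_0\}$, and Condition A holds at $\xi$ because $M$ has a closed graph. If $V(\xi)=\mathbb R^n$, a nearby $\eta$ can be written as $(1-\lambda)\xi+\lambda\eta'$, with $\eta'\in\operatorname{co}C(\xi)$ and $\lambda\to0$ as $\eta\to\xi$. Some element of $M(\eta)$ then has mass at least $1-\lambda$ at $\xi-\eta$, so again Condition A holds at $\xi$.

The set where $V=\mathbb R^n$ is open. Hence both conditions hold whenever $V$ takes only the values $\{0\}$ and $\mathbb R^n$. This proves a).

If $U_0$ has no affine piece of positive slope, it is constant on some $[0,r_*]$, $r_*\ge0$, and strictly convex beyond. Then $V(\xi)=\mathbb R^n$ for $|\xi|<r_*$, and $V(\xi)=\{0\}$ otherwise. If $U_0$ has such a piece, then $V(\xi)=\mathbb R\xi$ on an annulus, and Condition B fails. □

## 5. Two Examples

The function $g$ constructed above is nonlocal and adapted to the sequence. We show next that the disagreement also occurs for the two-material integrand and a smooth boundary integral, over a whole interval of loads.

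Let $K>1$, $0<r_0<1$ and $\alpha>0$. In plane polar coordinates, let
$$\Omega=\{r_0<r<K,\ 0<\vartheta<\pi\},\qquad u=\vartheta.$$
Let $X$ consist of the functions equal to $u$ on the outer arc and on the two straight sides. Take
$$W(\xi)=\tfrac12\min\{K|\xi|^2,\ |\xi|^2+1-1/K\},\qquad g(v)=\alpha\int_0^\pi\cos\big(v(r_0,\vartheta)-\vartheta\big)\,d\vartheta.$$
With $\tau=(1-r_0^2)/(1+r_0^2)$, define
$$\Lambda(R)=\frac{1+\tau R}{\tau+R},\qquad\alpha_0=\Lambda\Big(1-\frac1K\Big),\qquad\alpha_1=\Lambda\Big(\frac{2\log K}{K+1}\Big).$$

**Proposition 5.1:** We have $\alpha_0<\alpha_1$, and:

a) $u$ is a local minimizer of $\bar f$ if $\alpha<\alpha_0$, and is not one if $\alpha>\alpha_0$;

b) every recovery sequence for $u$ is locally minimizing if $\alpha<\alpha_1$, and none is if $\alpha>\alpha_1$.

**Proof:** For $1/K<|\xi|<1$, we have $U(\xi)=|\xi|-1/(2K)$, and $C(\xi)$ consists of the points of moduli $1/K$ and $1$ on the ray through $\xi$. Elsewhere $U=W$ and $C(\xi)=\{\xi\}$. Thus Proposition 3.7 applies. Since $\nabla u=e_\vartheta/r$, oscillations occur exactly where $r>1$.

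For $t\in[0,1]$ and $r>1$, put
$$\kappa_t(r)=\int\frac{d\nu_x(a)}{|\nabla u+ta|},\qquad R_t=\int_1^K\frac{dr}{r\kappa_t(r)}.$$
Then $\kappa_0=r$ and $\kappa_1=1+K-K/r>\kappa_0$. Hence $R_1=2\log K/(K+1)<R_0=1-1/K$. As $\Lambda$ is decreasing, $\alpha_0<\alpha_1$.

For $w$ vanishing on the outer arc and on the straight sides of $\{r<1\}$, we have
$$Q_t(w):=\int_{r<1}|\nabla w|^2+\int_{r>1}\kappa_t(\partial_rw)^2\ \ge\ \Lambda(R_t)\int_0^\pi w(r_0,\vartheta)^2d\vartheta.\tag{5.1}$$
To see this, apply Wirtinger's inequality on the arcs $r<1$, and the Cauchy–Schwarz inequality on the rays for $r>1$. With $s=\log r$, what remains on each ray is
$$\int_{\log r_0}^0(\psi'^2+\psi^2)\,ds+\psi(0)^2/R_t.$$
For given $\psi(\log r_0)$, this is minimized by a multiple of $R_t\cosh s-\sinh s$, with value $\Lambda(R_t)\psi(\log r_0)^2$. Equality in (5.1) is attained by a Lipschitz function of the form $\psi(\log r)\sin\vartheta$. The argument uses no angular derivative in $\{r>1\}$.

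Let $G(x,\xi)=U(\xi)-U(\nabla u)-\nabla U(\nabla u)\cdot(\xi-\nabla u)\ge0$. The field $\nabla U(\nabla u)=\max(1,1/r)\,e_\vartheta$ is orthogonal in $L^2$ to $\nabla w$ whenever $u+w\in X$. Therefore
$$J(u+w,\beta)-\bar f(u)=\iint G(x,\nabla u+\beta a+\nabla w)\,d\nu_x\,dx-\alpha\int_0^\pi\big(1-\cos w(r_0,\vartheta)\big)\,d\vartheta.\tag{5.2}$$

Take a constant $\beta=t<1$. The function $U$ has a Lipschitz gradient and is smooth near each point $\nabla u+ta$. By dominated convergence,
$$J(u+\varepsilon w,t)-\bar f(u)=\frac{\varepsilon^2}{2}\Big(Q_t(w)-\alpha\int_0^\pi w(r_0,\vartheta)^2d\vartheta\Big)+o(\varepsilon^2).$$
Take $w$ extremal in (5.1), first with $t=0$ and then with $t$ close to $1$. This proves the two negative assertions.

For the positive assertions, let $t=0$ or $t=1$. Suppose that $w^k\to0$ in $H^1$ and $\beta^k\to t$ in $\mathcal B$, and that (5.2) is negative for each $k$. We must show that $\alpha\ge\Lambda(R_t)$. We may assume that $\nabla w^k$ and $\beta^k$ converge a.e. Put
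$$\varepsilon_k^2=\int_0^\pi w^k(r_0,\vartheta)^2d\vartheta>0,\qquad z^k=w^k/\varepsilon_k.$$
The double integral in (5.2) is then at most $\alpha\varepsilon_k^2/2$. We use three bounds, in which $\xi_r$ and $\xi_\vartheta$ are polar components.

1. Everywhere, $G\ge\xi_r^2/2$, because $U(\xi)-|\xi|^2/2$ is nondecreasing in $|\xi|$.
2. For $r<1$, $G=|\xi-\nabla u|^2/2$ whenever $|\xi|\ge1$. On $\{r\le r_1\}$, with $r_1<1$, $G$ has a positive lower bound for $|\xi|\le1$. Hence $G\ge c(r_1)|\xi-\nabla u|^2$ there, with $c(r_1)>0$.
3. For $r>1$, $G\ge|\xi|-\xi_\vartheta\ge\frac12\min(K,|\xi|^{-1})\,\xi_r^2$.

By the first bound and the boundary condition, $z^k$ and $\partial_rz^k$ are bounded in $L^2(\Omega)$. By the second, $z^k$ is bounded in $H^1(\{r<r_1\})$ for each $r_1<1$. A weak limit $z$ therefore has the boundary values required in (5.1), and compactness of the trace gives $\int_0^\pi z(r_0,\vartheta)^2d\vartheta=1$.

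The bounded weights
$$\mathbf 1_{\{|\nabla u+\nabla w^k|\ge1\}}\ \text{ on }\{r<1\},\qquad\int\min\big(K,|\nabla u+\beta^ka+\nabla w^k|^{-1}\big)\,d\nu_x\ \text{ on }\{r>1\}$$
converge a.e. to $1$ and to $\kappa_t$, respectively. The second and third bounds, weak lower semicontinuity, and the limit $r_1\to1$ now give $Q_t(z)\le\alpha$. By (5.1), $\alpha\ge\Lambda(R_t)$. □

**Remark:** As $K\to\infty$, $\alpha_1/\alpha_0\to1/\tau$, which is arbitrarily large for $r_0$ near $1$. The coefficients $\kappa_0$ and $\kappa_1$ are the harmonic and arithmetic means of the moduli $K$ and $1$, weighted by the volume fractions. These are the classical series and parallel values. The relaxed problem attains the smaller one by turning the layers, which a nearby sequence cannot do. □

Our second example shows that the last assertion of Proposition 3.5 needs a hypothesis on the supports. Let $\Omega=(0,1)^2$, $X=H^1(\Omega)$, and
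$$W(\xi)=\min\{\xi_1^2+\xi_2^2,\ (|\xi_1|-1)^2+3\xi_2^2\},\qquad g(v)=-\tfrac74\sin^2\Big(\int_\Omega\partial_2v\Big).$$
Let $\nu_x=\frac14\delta_{-e_1}+\frac12\delta_0+\frac14\delta_{e_1}$ for all $x$, so that $I(0,\nu)=0$.

**Proposition 5.2:** The pair $(0,\nu)$ is generated both by a sequence that is locally minimizing and by a sequence that is not.

**Proof:** Let $h$ be 1-periodic, with slopes $1,-1,0$ on intervals of lengths $\frac14,\frac14,\frac12$. Then $u_i=h(ix_1)/i$ generates $(0,\nu)$.

Put $\kappa(\xi)=1$ if the first term attains the minimum in $W(\xi)$, and $\kappa(\xi)=3$ otherwise. Then $W(\xi)\ge\kappa(\xi)\xi_2^2$, and $\kappa$ is constant on the balls of some radius $\delta$ about $0$ and $\pm e_1$. The function $k_i=\kappa(\nabla u_i)$ depends only on $x_1$ and has mean $2$.

Let $\|v_i-u_i\|\le\rho$. By Proposition 2.1 and the inequalities of Cauchy–Schwarz and Chebyshev,
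$$4\Big(\int\partial_2v_i\Big)^2+o(1)=\Big(\int k_i\,\partial_2v_i\Big)^2\le F(v_i)\int\frac{k_i^2}{\kappa(\nabla v_i)}\le F(v_i)\Big(2+\frac{9\rho^2}{\delta^2}\Big).$$
For small $\rho$ the last factor is at most $16/7$, and then $\liminf f(v_i)\ge0$. So $\{u_i\}$ is locally minimizing.

For the other sequence, let $T_i$ be the union of alternate horizontal strips of width $1/(2i)$. Let $\chi_i(x_2)\in[0,1]$ be smooth and equal to $\mathbf 1_{T_i}$ outside a set of measure $1/i$. With $h_0$ a periodic sawtooth of slopes $\pm1$, put
$$u_i'=\chi_i(x_2)\,h_0(N_ix_1)/N_i,\qquad N_i\to\infty,\quad\|\chi_i'\|_\infty/N_i\to0.$$
This sequence also generates $(0,\nu)$. Let $\psi_i(x_2)$ vanish at $0$ and have slope $1/3$ on $T_i$ and slope $1$ elsewhere. The $\psi_i$ are bounded in $H^1$, and for all small $t>0$
$$\limsup f(u_i'+t\psi_i)\le\tfrac23t^2-\tfrac74\sin^2(\tfrac23t)<0.$$
So $\{u_i'\}$ is not locally minimizing. □

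## 6. Conclusions

For the scalar problems considered here, the sequence space of [1] represents every relaxed local minimizer. Unless Conditions A and B both hold, it contains further local solutions for suitable $g$. The Young measures of all its local solutions are described by the stability condition (3.1), although the Young measure alone need not decide whether a given sequence is locally minimizing. Our proofs use the fact that scalar problems are relaxed by convexification, and they do not cover vector-valued problems.
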